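# The Poisson kernel for a cavity with finitely many Lorentzian impurities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson kernel is the exact distribution of the $N\times N$ scattering matrix of a cavity whose $M\times M$ Hamiltonian belongs to the Lorentzian ensemble, provided $M\ge N$. For one channel it is also exact for a cavity with independent Lorentzian impurities. We prove that for $N\ge2$ no Hamiltonian $H_0+\sum_{j=1}^n x_jV_j$ with independent Lorentzian $x_j$ gives a Poisson kernel, whatever the number $n$, the fixed matrices, the coupling, the energy, and the symmetry index $\beta=1,2,4$. The same holds for the wave-number average of any finite quantum graph with energy-independent vertices. The error can nevertheless be superexponentially small. For fixed $N$ we construct chains of $n$ impurities, tuned to one energy, at total variation distance at most $\exp(-cn\ln n)$ from the circular ensemble. (For $\beta=1$ each impurity acts on two orbitals.) Among two-channel chains with $\beta=1,2$, the order $n\ln n$ is optimal. Finally, if the disorder consists of independent Lorentzian blocks, a block of size at least $N$ is needed for the Poisson kernel to hold on an energy interval, or for a chain of blocks to give the circular unitary ensemble at one energy.

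## I. INTRODUCTION

The scattering matrix $S$ of a chaotic cavity with $N$ open channels is commonly described by the Poisson kernel [1,2],
$$
P(S)\propto|\det(1-\bar S^\dagger S)|^{-(\beta N+2-\beta)}. \tag{1.1}
$$
The parameter $\bar S$, with $\|\bar S\|<1$, is the mean of $S$, and $\bar S=0$ gives Dyson's circular ensemble. Derivations from a Hamiltonian usually involve a limit of infinitely many levels. See Ref. [3] for unitarily invariant ensembles, Ref. [4] for scattering on large quantum graphs, and Ref. [5] for a review.

Brouwer [6] found an exception. If the $M\times M$ Hamiltonian has the Lorentzian distribution
$$
P(H)\propto\det[\lambda^2+(H-\varepsilon)^2]^{-(\beta M+2-\beta)/2}, \tag{1.2}
$$
then Eq. (1.1) is exact at every energy as soon as $M\ge N$. The matrix elements in Eq. (1.2) are dependent, however, and Ref. [6] connects this ensemble with impurity scattering only for $M\to\infty$. We ask whether the connection can be made at finite size, with independent Lorentzian impurities in place of the Lorentzian matrix.

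There are two reasons to think that it might. For $N=1$, Lloyd's averaging rule [7] gives the Poisson kernel exactly, in any geometry. (Ref. [8] discusses the robustness of this one-channel law.) For $\beta=2$ and any $N$, the circular ensemble can be generated exactly from $N^2$ independent angles with suitably chosen distributions [9]. Counting dimensions shows only that at least $N(\beta N+2-\beta)/2$ impurities are needed.

We show that no finite number suffices if $N\ge2$. The Lorentzian density has simple poles. As a result, the distribution function of any rational observable grows only like a power of a logarithm when it is continued into the complex plane. In the circular ensemble, the distribution function of the transmission probability grows like a positive power. The growth estimate is a variant of the classical regularity theorems for period integrals [10]. We know of no earlier use of it to exclude random-matrix statistics.

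We then ask how small the error can be. The standard result for repeated independent scattering is exponential convergence to the invariant measure [11]. We obtain a faster rate by adapting the construction of exact unitary designs of Bannai, Nakata, Okuda, and Zhao [12], and we prove a lower bound of the same order for two-channel chains with $\beta=1,2$.

Section II defines the model, and Sec. III proves that it is never exact. Section IV treats chains. In Sec. V the impurities are replaced by Lorentzian blocks. Section VI lists what remains open, and the appendix proves two lemmas.

## II. IMPURITY MODEL

The scattering matrix at the Fermi energy $E_F$ is
$$
S=1-2\pi iW^\dagger(E_F-H+i\pi WW^\dagger)^{-1}W, \tag{2.1}
$$
with a fixed $M\times N$ coupling matrix $W$. We take
$$
H=H_0+\sum_{j=1}^n x_jV_j. \tag{2.2}
$$
The matrices $H_0,V_j$ are fixed and hermitian. Like $W$, they are real, complex, or real quaternion for $\beta=1,2,4$. The $x_j$ are independent Lorentzian (Cauchy) variables. Their centers and widths can be absorbed into $H_0$ and $V_j$, so we give each the density $1/[\pi(1+x^2)]$. Equivalently, the phases
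$$
z_j=\frac{x_j+i}{x_j-i} \tag{2.3}
$$
are independent and uniform on the unit circle. Equation (2.2) includes the Lloyd model on any finite graph, Lorentzian hopping disorder, and full matrices with independent Lorentzian elements.

The elements of $S$ are rational functions of the $x_j$. This remains true if a state decoupled from the leads lies at $E_F$, because unitarity makes the singularity in $E_F$ removable.

Finite quantum graphs with energy-independent vertex scattering matrices have the same property [13]. Write the bond lengths as integer combinations of rationally independent numbers $\ell_1,\dots,\ell_n$. Then $S$ is a rational function of the phases $e^{ik\ell_j}$, bounded and almost everywhere continuous on the torus. By Weyl's equidistribution theorem, averaging over the wave number $k$ makes these phases independent and uniform.

We use two standard facts. First, a Poisson kernel is the circular ensemble seen through a barrier [1,6]. Let the barrier have reflection matrix $\bar S$ and transmission matrices $t_1,t_1'$. Then $S$ has the distribution (1.1) if and only if
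$$
S_0=(t_1')^{-1}(S-\bar S)(1-\bar S^\dagger S)^{-1}t_1^\dagger \tag{2.4}
$$
belongs to the circular ensemble. The map $S\mapsto S_0$ is a bijection.

Second, in the circular ensemble the transmission probability out of the first channel, $T=1-|(S_0)_{11}|^2$, obeys [14]
$$
{\rm Prob}(T\le t)=t^{a},\qquad a=\tfrac12\beta(N-1),\qquad 0<t<1, \tag{2.5}
$$
for $N\ge2$.

For comparison, let $N=1$ and $V_j\ge0$. Then $S$ is bounded and analytic for ${\rm Im}\,x_j<0$. Closing the contours gives $\langle S^k\rangle=S(-i,\dots,-i)^k$ for all $k\ge0$. Hence $S$ has a Poisson kernel unless it is constant.

Throughout, the *distance* between two distributions is the total variation distance $\sup_A|P(A)-P'(A)|$.

## III. ABSENCE OF AN EXACT POISSON KERNEL

**Theorem 1:** Let $N\ge2$ and $\beta\in\{1,2,4\}$.

(a) A scattering matrix whose elements are rational functions of finitely many independent Lorentzian variables does not have the distribution (1.1). More precisely, for every $\bar S$, there is no subinterval of $(0,1)$ on which $T$ has the density $at^{a-1}$.

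(b) For every $n$ and $M$ there is a $\delta(n,M,N)>0$ such that the distribution of $S$ in the model (2.1), (2.2) is at distance at least $\delta(n,M,N)$ from every Poisson kernel. The bound is uniform in $H_0$, $V_j$, $W$, and $E_F$.

The proof rests on a property shared by all rational observables, which is established in the appendix.

**Lemma 1:** Let $F$ be a nonconstant real rational function of $n$ independent Lorentzian variables, and let $G(t)={\rm Prob}(F\le t)$. There is a finite set $\Sigma\subset\mathbb C$ with the following property. If $t_0$ is real and the half-line $t_0+i[0,\infty)$ avoids $\Sigma$, then $G$ is analytic near $t_0$ and continues analytically along this half-line, with
$$
|G(t_0+iR)|=O\big((\ln R)^n\big),\qquad R\to\infty. \tag{3.1}
$$

For example, $F=1/(1+x^2)$ has $G(t)=(2/\pi)\arcsin\sqrt t$, which grows logarithmically.

*Proof of Theorem 1.* (a) By Eq. (2.4), $T$ is a real rational function of the $x_j$. Suppose that it has the density $at^{a-1}$ on an interval. Then $T$ is nonconstant, and $G(t)=t^a+{\rm const}$ on that interval. Choose $t_0$ in its interior, different from the real parts of the points of $\Sigma$. By uniqueness of analytic continuation,
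$$
G(t_0+iR)=(t_0+iR)^a+{\rm const}.
$$
Since $a>0$ for $N\ge2$, this contradicts Eq. (3.1).

(b) Suppose that the distance tends to zero along a sequence of models and Poisson kernels with fixed $n,M,N,\beta$. Write the corresponding transmission probabilities as $T_k=p_k/q_k$. The real polynomials $p_k,q_k$ have degrees bounded in terms of $M$ and $N$, and $|p_k|\le|q_k|$ on $\mathbb R^n$.

Normalize the joint coefficient vector of $(p_k,q_k)$ to length one, and pass to a convergent subsequence. The limit $(p,q)$ is nonzero and satisfies $|p|\le|q|$, so $q$ is not the zero polynomial. Thus $T_k\to p/q$ almost everywhere. The rational function $p/q$ then has the distribution (2.5), which the argument in (a) excludes. ∎

Part (a) applies in particular to the quantum graphs of Sec. II.

## IV. CHAINS OF IMPURITIES

### A. Hamiltonian of a chain

Put $L=N$ for $\beta=1,2$ and $L=2N$ for $\beta=4$, so that $S$ is an $L\times L$ complex matrix. Set $E_F=0$. Assign a unit vector $u_j\in\mathbb C^L$ to each orbital $j$, and define
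$$
W^\dagger|j\rangle=\pi^{-1/2}u_j,\qquad H_{jk}=x_j\delta_{jk}+i\,{\rm sgn}(k-j)\,u_j^\dagger u_k. \tag{4.1}
$$
This is Livšic's triangular model [15].

For $\beta=2$ the orbitals are $j=1,\dots,n$. Given an incoming wave $b_0$, the equation $(-H+i\pi WW^\dagger)\psi=\pi^{1/2}Wb_0$ reads
$$
(i-x_j)\psi_j=u_j^\dagger b_{j-1},\qquad b_j=b_0-2i\sum_{k\le j}u_k\psi_k.
$$
The outgoing wave is $b_n$. Therefore $S=U$, where
$$
U=R_n\cdots R_1,\qquad R_j=1+(z_j-1)u_ju_j^\dagger. \tag{4.2}
$$

For $\beta=1,4$, let $\Theta$ be the antiunitary time reversal on $\mathbb C^L$, with $\Theta^2=\sigma=\pm1$. We use the orbitals $\pm1,\dots,\pm n$, with $u_{-j}=\Theta u_j$ and $x_{-j}=x_j$ for $j>0$. The antiunitary map $|j\rangle\mapsto|-j\rangle$, $|-j\rangle\mapsto\sigma|j\rangle$ commutes with $H$, and $W^\dagger$ intertwines it with $\Theta$. So $H$ and $W$ are real or real quaternion in a suitable basis. Each impurity acts on two orbitals if $\beta=1$, and on one Kramers doublet if $\beta=4$.

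The same calculation now gives $S=U\Theta U^\dagger\Theta^{-1}$, which is $U$ times its transpose or its dual. In all three classes, $S$ would belong to the circular ensemble if $U$ were Haar distributed on $U(L)$. We call these models *chains*.

Chains show that the Lorentzian shape matters in Theorem 1. Take $\beta=N=2$ and
$$
S={\rm diag}(z_3,z_4)\,R_2\,{\rm diag}(z_1,1),\qquad u_2=2^{-1/2}(1,1)^T.
$$
Here $|S_{12}|^2=1/(1+x_2^2)$, which is uniform if $x_2$ is given the density $|x|/(1+x^2)^2$. With this one change, four independent impurities give the circular ensemble exactly, as in Ref. [9].

### B. Upper bound

**Theorem 2:** Fix $N\ge2$ and $\beta\in\{1,2,4\}$.

(a) For every $J$ there is a chain with at most $L(2J+1)^{L-1}$ impurities for which every polynomial of degree at most $J$ in the elements of $S$, and at most $J$ in their complex conjugates, has its circular-ensemble average.

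(b) There is a $c=c(N)>0$ such that, for all large $n$, some chain with $n$ impurities is at distance at most $\exp(-cn\ln n)$ from the circular ensemble.

A fixed barrier in the lead transfers (b) to any prescribed Poisson kernel, by Eq. (2.4).

*Proof.* (a) We follow the induction of Ref. [12]. Let $\rho_\mu$ be the irreducible representation of $U(k)$ with highest weight $\mu_1\ge\dots\ge\mu_k$. Call a random $U\in U(k)$ *$J$-exact* if $\langle\rho_\mu(U)\rangle=0$ whenever $\mu\ne0$ and $\max_i|\mu_i|\le J$.

We may insert fixed unitary matrices between the factors in Eq. (4.2). Moving them to the right only rotates the vectors $u_j$, and omitting the resulting fixed factor preserves $J$-exactness.

For $k=1$, one uniform phase is $J$-exact. Suppose that $U\in U(k)$ is $J$-exact and uses $n_k$ phases. Put $B=U\oplus z$, with a new uniform phase $z$. Take a highest weight $\mu\neq0$ of $U(k+1)$ with $\max_i|\mu_i|\le J$. The highest weights in its restriction to $U(k)$ interlace $\mu$, so they obey the same bound. Hence $\langle\rho_\mu(B)\rangle$ is the projector $\Pi_\mu$ on the vectors fixed by $U(k)\times U(1)$.

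By the same branching rule, $\Pi_\mu=0$ unless $\mu=(j,0,\dots,0,-j)$ with $1\le j\le J$. In that case $\Pi_\mu$ has rank one, and $\Pi_\mu\rho_\mu(g)\Pi_\mu=\phi_j(g)\Pi_\mu$. The zonal function $\phi_j$ is a real Jacobi polynomial in $|g_{k+1,k+1}|^2$. Its Haar average is zero, so it vanishes at some $g_j$.

With independent copies $B_0,\dots,B_J$ of $B$, the product
$$
B_0\,g_1B_1\,g_2B_2\cdots g_JB_J
$$
is therefore $J$-exact. It uses $n_{k+1}=(J+1)(n_k+1)$ phases, which gives $n_L\le L(J+1)^{L-1}$. Since $S$ is at most quadratic in $U$, a $2J$-exact $U$ proves (a).

(b) Multiply a $J$-exact $U\in U(L)$ by $m$ factors $h_lZ_lh_l^\dagger$. Here the $h_l$ are fixed unitary matrices, and the $Z_l$ are diagonal with independent uniform phases. Each factor is a chain of $L$ impurities.

Let $d_\mu$ be the dimension of $\rho_\mu$, and let $q_\mu d_\mu$ be the multiplicity of the weight zero. The disorder average of $\rho_\mu(h_lZ_lh_l^\dagger)$ is a projector of rank $q_\mu d_\mu$. If $h_l$ is chosen from the Haar measure, Schur's lemma shows that this projector has mean $q_\mu$ times the identity. The product of $m$ independent such projectors thus has mean squared Hilbert–Schmidt norm $d_\mu q_\mu^m$.

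By Plancherel's formula, the $h_l$ can be fixed so that the density $f$ of the whole product, relative to the Haar measure, satisfies
$$
\|f-1\|_2^2\le\sum_{\max_i|\mu_i|>J}d_\mu^2\,q_\mu^m. \tag{4.3}
$$
Finiteness of the sum also proves that the density exists.

The number $q_\mu$ is the average of ${\rm tr}\,\rho_\mu(Z)/d_\mu$. Weyl's character formula gives $|{\rm tr}\,\rho_\mu(Z)|\le L!/|\Delta(Z)|$, where $\Delta$ is the Vandermonde determinant. Put $\alpha=L^{-2}$. By Hölder's inequality, $|\Delta|^{-\alpha}$ is integrable. Using $\min(1,y)\le y^\alpha$ we obtain
$$
q_\mu\le Cd_\mu^{-\alpha},
$$
with $C$ depending only on $L$.

Moreover, $q_\mu=0$ unless $\sum_i\mu_i=0$. For the remaining terms of Eq. (4.3), $r=\mu_1-\mu_L$ exceeds $J$. There are at most $(r+1)^L$ such weights with a given $r$, and each has $d_\mu\ge r+1$. For $\alpha m\ge L+4$ it follows that
$$
\|f-1\|_2^2\le C^m\sum_{r>J}(r+1)^{L+2-\alpha m}\le C^mJ^{L+3-\alpha m}. \tag{4.4}
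$$

Choose $m=\lfloor n/(2L)\rfloor$, and choose the largest $J$ with $L(J+1)^{L-1}\le n/2$. Then Eq. (4.4) is at most $\exp(-2cn\ln n)$ for large $n$. The distance from the Haar measure is at most $\|f-1\|_2$. It does not increase when further factors $R_j$ bring the number of impurities to $n$, or when we pass from $U$ to $S$. ∎

### C. Lower bound for two channels

**Theorem 3:** Let $N=2$ and $\beta\in\{1,2\}$. Every chain with $n$ impurities is at distance at least $(Cn)^{-18n}$ from the circular ensemble, where $C$ is an absolute constant.

The best distance for these chains is thus $\exp[-\Theta(n\ln n)]$. The proof needs the fact that few Legendre polynomials $P_j$ can be small at the same point.

**Lemma 2:** For all sufficiently large integers $J$ and all $y\in[-1,1]$, at most $3J^{2/3}$ even integers $j\in[J,2J]$ satisfy $|P_j(y)|<J^{-6}$.

*Proof of Theorem 3.* Under the map $U(2)\to SO(3)$, the factor $R_k$ becomes a uniform rotation about the Bloch vector $\mathbf e_k$ of $u_k$. Let $\mathbf e_0$ be the axis of the real rotations in $U(2)$.

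For even $j>0$, let $\rho_j$ be the representation of spin $j$, and let $v_k$ be a unit vector fixed by the rotations about $\mathbf e_k$. Since $j$ is even, $v_0$ is fixed by all of $O(2)$. Hence
$$
\varphi=v_n^\dagger\rho_j(U)v_0
$$
is a function of $S$, both for $S=U$ and for $S=UU^T$. It satisfies $|\varphi|\le1$ and has mean zero in the circular ensemble.

In the chain, $\langle\rho_j(R_k)\rangle=v_kv_k^\dagger$, so that
$$
|\langle\varphi\rangle|=\prod_{k=1}^n|P_j(\mathbf e_k\cdot\mathbf e_{k-1})|. \tag{4.5}
$$
Take $J=C_1n^3$, with the integer $C_1$ so large that Lemma 2 applies and $3nJ^{2/3}<J/2$. For some even $j\in[J,2J]$, all $n$ factors in Eq. (4.5) are then at least $J^{-6}$. The distance is at least $\frac12|\langle\varphi\rangle|\ge\frac12J^{-6n}$. ∎

## V. LORENTZIAN BLOCKS

Between single impurities and the ensemble (1.2) lie the Hamiltonians
$$
H=H_0+\lambda_1\mathcal L_1\oplus\dots\oplus\lambda_n\mathcal L_n,\qquad\lambda_j>0. \tag{5.1}
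$$
The $\mathcal L_j$ are independent Lorentzian matrices of unit width and zero center, of sizes $M_j$ with $\sum_jM_j=M$. We give two settings in which many small blocks cannot replace one block of size $N$.

**Theorem 4:** Let $N\ge2$.

(a) Let $\beta\in\{1,2,4\}$ and let $H_0$ be arbitrary. If Eq. (5.1) gives a Poisson kernel at every energy in an interval, then all nonzero rows of $W$ belong to a single block, and that block has $M_j\ge N$.

(b) Let $U_j$ be independent members of the circular unitary ensemble, of sizes $M_j<N$, and let $A_j\in U(N)$ be fixed. Then
$$
S=A_n(U_n\oplus1)\cdots A_1(U_1\oplus1)A_0 \tag{5.2}
$$
does not belong to the circular unitary ensemble.

Equation (5.2) is the chain (4.2) with blocks in place of orbitals.

*Proof.* (a) Since $S$ has a density, $W$ has rank $N$. Write $S=(1+iK)(1-iK)^{-1}$, with $K=\pi W^\dagger(H-E_F)^{-1}W$. The matrix $S$ has a Poisson kernel if and only if $K$ is distributed as $X+Y^{1/2}\mathcal LY^{1/2}$. Here $\mathcal L$ is a standard $N\times N$ Lorentzian matrix, and $X+iY$ is the value of $K$ that corresponds to $\bar S$ [1,6].

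The matrix $S$ is bounded and analytic for ${\rm Im}\,\mathcal L_j<0$. By the reproducing property of the Lorentzian distribution [1], its mean is its value at $\mathcal L_j=-i$. With $\Lambda=\bigoplus_j\lambda_j1_{M_j}$, this gives
$$
X+iY=\pi W^\dagger(H_0-i\Lambda-E_F)^{-1}W. \tag{5.3}
$$
In particular, $Y>0$ at all real energies.

The average of a bounded function of $S$ is real analytic in $E_F$. Indeed, a change of $E_F$ can be absorbed into the centers of the blocks, and a small complex shift of a center multiplies the density (1.2) by a uniformly bounded analytic factor. The average over the Poisson kernel with parameter (5.3) is real analytic as well. The two averages agree on an interval, and hence at all real energies.

As $E_F\to\infty$, we have $-E_F^2K/\pi-E_FW^\dagger W\to W^\dagger HW$. Take the same limit in Eq. (5.3), and let $W_j$ denote the rows of $W$ in block $j$. We find the equality in distribution
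$$
\sum_j\lambda_jW_j^\dagger\mathcal L_jW_j\;\overset{d}{=}\;(W^\dagger\Lambda W)^{1/2}\,\mathcal L\,(W^\dagger\Lambda W)^{1/2}. \tag{5.4}
$$

On the right, the probability that two singular values exceed $R$ is $O(R^{-2-\beta})$, with Kramers doublets counted once. This is because two eigenphases of a circular ensemble must then lie within $O(1/R)$ of a given point.

Suppose that at least two of the $W_j$ are nonzero. Since $W$ has rank at least two, there are $j\ne k$ and unit vectors $\xi_j,\xi_k$ such that $W_j^\dagger\xi_j$ and $W_k^\dagger\xi_k$ are linearly independent. With probability at least $c/R$, the matrix $\mathcal L_j$ has one eigenvalue in $[R,2R]$, with eigenvector in a fixed small neighborhood of $\xi_j$, and all other eigenvalues in $[-1,1]$. The same holds independently for $\mathcal L_k$. The remaining blocks have norm at most one with a fixed positive probability.

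With probability at least $c'R^{-2}$, the left side of Eq. (5.4) therefore has two singular values larger than $c''R$. This is a contradiction. So only one $W_j$ is nonzero, and its rank is $N$.

(b) Let $\mathcal R\subset\mathbb C$ be the ring generated over $\mathbb Z$ by the elements of the $A_j$ and their complex conjugates. Take a prime $p>N$ and put $k=p-N+1$. Then $|S_{11}|^{2k}$ is a polynomial with coefficients in $\mathcal R$, of degree at most $k$ in each $U_j$ and in each $U_j^*$.

A Haar moment on $U(m)$ vanishes unless its two degrees are equal. For degrees $(l,l)$ it is a sum of Weingarten coefficients [16],
$$
{\rm Wg}(\tau)=\frac1{l!}\sum_\nu\frac{\chi^\nu(1)\,\chi^\nu(\tau)}{\prod_{(r,s)\in\nu}(m+s-r)}.
$$
The sum runs over partitions of $l$ with at most $m$ rows, and the characters $\chi^\nu$ of the symmetric group are integers. For $l\le k$ and $m<N$, every prime in the denominators is at most $k+N-2=p-1$. Hence $[(p-1)!]^e\langle|S_{11}|^{2k}\rangle\in\mathcal R$ for some integer $e$.

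If $S$ belonged to the circular unitary ensemble, Eq. (2.5) would give
$$
\langle|S_{11}|^{2k}\rangle=\binom{p}{N-1}^{-1}.
$$
The binomial coefficient is divisible by $p$, so $[(p-1)!]^e\in p\mathcal R$. Since $p$ is coprime to $(p-1)!$, every prime $p>N$ would be invertible in $\mathcal R$.

This is impossible. By the Nullstellensatz, the finitely generated ring $\mathcal R$ has a homomorphism into a number field. The images of its generators are integral away from finitely many primes, and no other prime can be invertible. ∎

## VI. CONCLUSION

The exact equivalence of Ref. [6] extends to independent Lorentzian impurities for one channel only. For $N\ge2$, no finite Lloyd model and no finite quantum graph with energy-independent vertices has a Poisson kernel. Chains can still match any finite set of moments, and their error can decay superexponentially.

Three questions remain open. The constant $\delta(n,M,N)$ in Theorem 1 comes from compactness, and we have an explicit bound only for the chains of Theorem 3. Theorem 2 for $\beta=1$ uses impurities that act on two orbitals, and we have not proved it for single-site impurities. Finally, for $N\ge3$ and a general $H_0$, we have not excluded that blocks smaller than $N$, some of size two or more, give a Poisson kernel at an isolated energy.

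## APPENDIX: PROOFS OF LEMMAS 1 AND 2

### 1. Proof of Lemma 1

We write $G$ as an integral over a chain that moves with $t$, and then bound the size of that chain. The strategy is that of Ref. [10]. Besides resolution of singularities [17], we use the following facts [18,19].

(i) *Hardt's theorem.* A continuous semialgebraic map is semialgebraically trivial over each piece of some finite semialgebraic partition of its target, compatibly with finitely many given semialgebraic subsets. In particular, its fibers have a bounded number of connected components.

(ii) A semialgebraic function of $R$ is $O(R^C)$ as $R\to\infty$, for some $C$.

(iii) Relative homology classes of semialgebraic pairs can be represented by compact semialgebraic chains. A holomorphic $n$-form on a smooth complex algebraic variety of dimension $n$ can be integrated over a smooth or semialgebraic $n$-chain with boundary in a normal crossing divisor. The result depends only on the relative homology class.

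*Compactification.* Write $F=p/q$ with real polynomials $p,q$. The probability measure is the restriction to $\mathbb R^n$ of
$$
\omega=\bigwedge_{j=1}^n\frac{dx_j}{\pi(1+x_j^2)}=\bigwedge_{j=1}^n\frac{i\,dz_j}{2\pi z_j}. \tag{A1}
$$
Let $\mathcal U=\{x\in\mathbb C^n:q(x)\prod_j(1+x_j^2)\ne0\}$. By Hironaka's theorem, $\mathcal U$ has a smooth projective compactification $\overline{\mathcal X}$, defined over $\mathbb R$, such that $D=\overline{\mathcal X}\setminus\mathcal U$ is a simple normal crossing divisor and $F,x_1,\dots,x_n$ extend to morphisms to $\mathbb P^1$.

Let $\mathcal X$ be the open set on which all $z_j$ differ from $0$ and $\infty$. It is obtained by deleting some components of $D$. The form $\omega$ is holomorphic on $\mathcal X$. All real points of $\overline{\mathcal X}$ lie in $\mathcal X$, since $|z_j|=1$ there. Put $\mathcal E=D\cap\mathcal X$ and $\mathcal Y_t=F^{-1}(t)\cap\mathcal X$.

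Let $\Sigma$ consist of the finite critical values of $F$ on $\overline{\mathcal X}$ and on all intersections of components of $D$. This is a finite set. By Ehresmann's theorem, $F$ is a smooth fiber bundle over $\mathbb C\setminus\Sigma$, compatibly with every component of $D$. The pair $(\mathcal X,\mathcal E)$ is therefore smoothly trivial over a thin convex neighborhood $\Omega$ of the half-line.

*Continuation.* Let $\gamma$ be the closure in $\overline{\mathcal X}$ of $\{x\in\mathcal U\cap\mathbb R^n:F(x)=t_0\}$, oriented so that $\omega/dF$ is positive. It is a compact semialgebraic $(n-1)$-chain in $\mathcal Y_{t_0}$ with boundary in $\mathcal E$.

Transport of $\gamma$ along a segment $I=[t,t']\subset\Omega$ defines a class
$$
I\times\gamma\in H_n(\mathcal X,\ \mathcal Y_t\cup\mathcal Y_{t'}\cup\mathcal E).
$$
Any continuous trivialization over $I$ that is the identity on the initial fiber gives the same class. Indeed, two such trivializations differ by a path $g_s$ of homeomorphisms of the fiber pair with $g_0={\rm id}$, and $g_{us}$, $0\le u\le1$, is a homotopy between them.

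Represent $\gamma$ by a smooth chain and use the smooth trivialization over $\Omega$. Integration of $\omega$ over $\gamma$ gives a smooth one-form $\vartheta$ on $\Omega$, with $\int_I\vartheta=\int_{I\times\gamma}\omega$. Since $dF\wedge\omega=0$, we have $\vartheta=f(t)\,dt$. By Stokes' theorem $\vartheta$ is closed, because $\omega$ is closed and vanishes on the complex hypersurface $\mathcal E$. Hence $f$ is holomorphic on $\Omega$.

Along the real axis the transport can be chosen to commute with complex conjugation, by averaging its generating vector field with the conjugate field. For real $t$ near $t_0$, the chain $[t_0,t]\times\gamma$ is then the real region between the two level sets. Thus
$$
G(t)-G(t_0)=\int_{[t_0,t]\times\gamma}\omega=\int_{t_0}^tf(s)\,ds. \tag{A2}
$$
The right side continues $G$ to $\Omega$.

*Growth.* By (i), there is an $R_0$ such that $(\mathcal X,\mathcal E)$ has a semialgebraic trivialization $\Psi$ over $t_0+i[R_0,\infty)$. By (iii), we may represent the transported class at $t_0+iR_0$ by a finite sum $\gamma'$ of compact semialgebraic simplices. Then
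$$
G(t_0+iR)-G(t_0+iR_0)=\int_{\Gamma_R}\omega,\qquad\Gamma_R=\Psi([R_0,R]\times\gamma'). \tag{A3}
$$
The maximum of $|z_j|+|z_j|^{-1}$ on the compact set $\Gamma_R$ is a semialgebraic function of $R$. By (ii),
$$
R^{-C}\le|z_j|\le R^{C}\quad\text{on }\Gamma_R \tag{A4}
$$
for all $j$ and all large $R$.

Insert $dz_j/z_j=d\ln|z_j|+i\,d\arg z_j$ in Eq. (A1). Up to a constant, each of the $2^n$ terms is the pull-back of the invariant volume form on a product of $n$ groups, each equal to $\mathbb R_{>0}$ or to the circle. The $j$th coordinate of the map is $|z_j|$ or $z_j/|z_j|$.

Compose this map with $\Psi$ on $[R_0,\infty)$ times a simplex of $\gamma'$. The composite is semialgebraic and does not depend on $R$. It is continuously differentiable outside a set of lower dimension. A point with nonzero Jacobian is isolated in its fiber, so by (i) the number of such points in a fiber is bounded by a constant.

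By Eq. (A4), the image of $\Gamma_R$ has invariant volume $O((\ln R)^n)$. The change-of-variables formula gives the same bound for each of the $2^n$ terms in Eq. (A3). ∎

### 2. Proof of Lemma 2

We count gaps, as in Jarník's bound for lattice points on a convex curve [20]. All constants are absolute. Call an even $j\in[J,2J]$ *bad* if $|P_j(y)|<J^{-6}$.

We have $|P_j'|\le j^2$ on $[-1,1]$ and $|P_j(\pm1)|=1$. For even $j$ we also have $|P_j(0)|\ge1/(j+1)$. If a bad index exists, it follows that
$$
1-y^2\ge cJ^{-2},\qquad|y|\ge cJ^{-3}. \tag{A5}
$$

Put $Q_j=P_j^2+P_{j-1}^2-2yP_jP_{j-1}$, with all polynomials evaluated at $y$. The recurrence $(j+1)(P_{j+1}-yP_j)=j(yP_j-P_{j-1})$ gives
$$
(j+1)^2Q_{j+1}-j^2Q_j=(2j+1)(1-y^2)P_j^2\ge0.
$$
Since $Q_1=1-y^2$, we obtain $Q_{j+1}\ge cJ^{-4}$. Consequently $|P_{j+1}(y)|\ge cJ^{-2}$ for every bad $j$.

Let $j$ and $j+h$ be consecutive bad indices, with $h\le J^{1/3}$. The numbers $w_k=(2k+1)^{1/2}P_k(y)$ satisfy
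$$
yw_k=a_{k+1}w_{k+1}+a_kw_{k-1},\qquad a_k=k(4k^2-1)^{-1/2}.
$$
Let $\mathcal A_{j,h}$ be the symmetric tridiagonal matrix of size $h-1$ with zero diagonal and off-diagonal elements $a_{j+2},\dots,a_{j+h-1}$. The vector $w=(w_{j+1},\dots,w_{j+h-1})$ obeys
$$
\|(\mathcal A_{j,h}-y)w\|\le CJ^{-4}\|w\|.
$$
So $y$ lies within $CJ^{-4}$ of an eigenvalue of $\mathcal A_{j,h}$, say the $r$th largest one, $e_r(j,h)$.

Since $a_k=\frac12+O(J^{-2})$, we have $e_r(j,h)=\cos(\pi r/h)+O(J^{-2})$. The spectrum is symmetric and $h$ is even, so $e_{h/2}(j,h)=0$. Equation (A5) thus excludes $r=h/2$, and therefore $|e_r(j,h)|\ge1/h$.

Suppose that the same pair $(h,r)$ occurs for two bad indices $j<j'$. On $[J,3J]$, the function $\ln a_k$ has a negative derivative of order $J^{-3}$ and a second derivative that is $O(J^{-4})$. With $\eta=\ln(a_j/a_{j'})$, it follows that $cJ^{-3}\le\eta\le CJ^{-2}$ and
$$
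\mathcal A_{j',h}=(1-\eta)\mathcal A_{j,h}+O(\eta h/J)
$$
in operator norm. By Weyl's inequality,
$$
|e_r(j',h)-e_r(j,h)|\ge\eta\,(1/h-Ch/J)\ge cJ^{-10/3}.
$$
For large $J$ this is impossible, since both eigenvalues lie within $CJ^{-4}$ of $y$.

Each pair $(h,r)$ therefore occurs at most once, so at most $J^{2/3}$ gaps have length $h\le J^{1/3}$. At most $J^{2/3}$ gaps are longer. The number of bad indices is at most $2J^{2/3}+1\le3J^{2/3}$. ∎
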